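\documentclass[preprint,3p,number,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\begin{frontmatter}

\title{Barrier-Free Stability and Polynomial-Cost Learning of
Non-Equilibrium Energy Landscapes with Flux Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The landscape $U=-D\log p$ of a non-equilibrium diffusion records the relative
populations of its basins, although transitions between basins take a time
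exponential in $1/D$. Simulation-free methods such as EPR-NF aim to recover $U$
from the drift alone. We prove that the conditioning of this problem contains
no exponential factor. If the stationary density $p$ is a mixture of $M$
log-concave densities on a convex domain of diameter $R$ in $\R^d$, a drift
error $\delta$ changes $U$ uniformly by at most $MR\delta$ times a factor
logarithmic in $d$ and $1/D$. This holds for arbitrary weights, separations, and
stationary currents. For a general bounded drift the change is
$O(D^{-(d-1)}\delta)$, and this exponent is optimal. Both bounds follow from a
two-sided error estimate for a flux residual. From this estimate we derive a
self-bootstrapping algorithm. Given a sufficiently accurate finite-dimensional
model class, it recovers $p$ to small relative error everywhere from
polynomially many drift evaluations. For the weights of separated log-concave
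basins, its total running time is polynomial in $d$, $M$, and $1/D$. In
contrast, every system with two attractors admits a landscape with wrong basin
populations whose excess entropy-production losses and pointwise
Hamilton--Jacobi--Bellman residual are exponentially small.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Energy landscapes are used to compare the competing states of noisy biochemical
and physical systems \citep{Wang15,Zhou16}. The shape of one basin can be
explored by a short simulation. The relative depth of two basins is much harder
to obtain, because it is set by a balance of rare transitions.

We study the reflected diffusion
\begin{equation}
 \mathrm dX_t=F(X_t)\,\mathrm dt+\sqrt{2D}\,\mathrm dW_t,
 \qquad X_t\in\overline\Omega\subset\R^d,
 \label{eq:sde}
\end{equation}
with stationary density $p$ and landscape $U=-D\log p$. At small noise, a
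trajectory needs a time of order $e^{c/D}$ to leave a basin \citep{FW}. At
equilibrium this time can be avoided, since $F=-\nabla U$ and landscape
differences are line integrals of the drift. On a convex domain, two gradient
drifts therefore satisfy
\begin{equation}
 \|U-U'\|_\infty\le\diam(\Omega)\,\|F-F'\|_\infty .
 \label{eq:equilibrium}
\end{equation}
Away from equilibrium there is no such formula for $U$. Rare-event methods
\citep{Allen05,Warmflash07} instead estimate fluxes from pieces of
trajectories.

Neural solvers offer another route. They minimize strong \citep{Tang22} or weak
\citep{Cai26} residuals of the stationary equation, or the entropy production
rate (EPR) loss \citep{EPRNet}. Zhao, Liu, Lin, and Li \citep{EPRNF} recently
proposed EPR-NF, which evaluates the EPR loss on the model's own samples. It
adds a Hamilton--Jacobi--Bellman (HJB) residual at points pushed toward the
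barriers, and it lowers the noise gradually. A principal aim is to obtain basin
populations without waiting for transitions. Their convergence theorem is
local, concerns the population iteration, and assumes a stability condition
that holds for weak currents. It leaves open whether basin populations can be
determined at polynomial cost and precision at all.

The perturbation bounds for diffusions that we know do not decide this
question. They pass from a drift error to a density error through a functional
inequality or a rate of convergence to stationarity
\citep{BKS14,Huggins17,Fathi20}; see also \citep{Birrell26}. In multistable
systems the corresponding constants are exponentially large. For finite Markov
chains, O'Cinneide \citep{OCinneide93} proved a relative error bound that needs
no mixing assumption, and Thiede, Van Koten, and Weare \citep{Thiede15} refined
it entry by entry. O'Cinneide's constant is the number of states, which is
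exponential in $d$ for a discretized diffusion. Polynomial-time samplers exist
for certain high-dimensional mixtures \citep{Ge18}, but they evaluate the
potential, which is the unknown here.

We show that \eqref{eq:equilibrium} persists far from equilibrium. Up to a
logarithm, the diameter is replaced by the \emph{sum of the diameters of
log-concave pieces} of the density. The proof has two steps. First, the
orthogonality behind the EPR principle holds on each level set of the landscape
error separately, which removes the current from the problem. Second, the
resulting geometric constant is subadditive under mixtures, whatever their
weights and overlaps. Poincar\'e and logarithmic Sobolev constants do not have
this property.

Our main contributions are:
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item We bound the uniform landscape error by a flux residual, and this
residual by the error and its gradient (Theorem~\ref{thm:residual}). The
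constants contain no Arrhenius factor (Theorem~\ref{thm:diameter}). This gives
barrier-free stability under drift perturbations
(Corollary~\ref{cor:stability}), with an optimal worst-case exponent
(Proposition~\ref{prop:sharp}).
\item We give a self-bootstrapping algorithm that converges globally from
polynomially many drift evaluations. It allows any bounded current and
tolerates an inverse-polynomial model error (Theorem~\ref{thm:learning} and
Corollary~\ref{cor:continuation}). It computes the weights of separated
log-concave basins in polynomial time (Theorem~\ref{thm:time}).
\item We prove that the EPR and HJB losses cannot certify basin populations at
polynomial precision, wherever the HJB points are placed
(Proposition~\ref{prop:blind}).
\end{itemize}

Section~\ref{sec:setup} fixes notation and defines the flux residual.
Section~\ref{sec:method} describes the algorithm, and Section~\ref{sec:theory}
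states the general theorems. Section~\ref{sec:models} treats three model
problems. A discussion and conclusion follow, and \ref{app:proofs} contains the
proofs.

\section{Mathematical Setup and EPR-NF}
\label{sec:setup}

Throughout, $\Omega$ is a bounded connected Lipschitz domain of diameter $R$,
the drift $F$ is bounded and measurable, and
$\mathcal H=H^1(\Omega)\cap L^\infty(\Omega)$. Suprema and infima are essential,
and $\osc h=\sup h-\inf h$. A \emph{density} is a function $q$ with $\int q=1$
and $\log q\in\mathcal H$. Its landscape and current are
\[
 V_q=-D\log q,\qquad J_q=Fq-D\nabla q=q\,(F+\nabla V_q).
\]
The stationary density is defined by the weak no-flux problem
\begin{equation}
 \int_\Omega J_p\cdot\nabla\phi=0\qquad\text{for all }\phi\in H^1(\Omega).
 \label{eq:stationary}
\end{equation}
This problem has a unique normalized solution, which is positive
\citep{Droniou09}. By the Harnack inequality recalled in \ref{app:diameter}, it
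is a density in our sense. We put $U=V_p$. Normalization gives
$\|V_q-U\|_\infty\le\osc(V_q-U)$. Hence $\osc(V_q-U)\le\varepsilon D$ implies
that $q$ and $p$ give every set the same probability up to a factor
$e^{\pm\varepsilon}$. This covers rare basins, transition regions, and all
reduced landscapes.

\subsection{The EPR and HJB losses}

For a frozen density $r$, the EPR loss is
$\mathcal L(V;r)=\int r|F+\nabla V|^2$. We write
$\mathcal E(V;r)=\mathcal L(V;r)-\min_{H^1}\mathcal L(\cdot\,;r)$ for its
excess. The variational principle of \citep{EPRNet} states that
$\mathcal E(V;p)=\int p|\nabla(V-U)|^2$. The self-bootstrap update
$\mathcal S(V_q)$ of \citep{EPRNF} minimizes $\mathcal L(\cdot\,;q)$, so that
\begin{equation}
 \int q\,\bigl(F+\nabla\mathcal S(V_q)\bigr)\cdot\nabla\phi=0
 \qquad\text{for all }\phi\in H^1(\Omega).
 \label{eq:update}
\end{equation}
Enhanced EPR adds a mean square of the HJB residual
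\begin{equation}
 \mathcal N(V_q)=F\cdot\nabla V_q+|\nabla V_q|^2-D\Delta V_q-D\nabla\cdot F
 =-D\,\frac{\nabla\cdot J_q}{q}.
 \label{eq:hjb}
\end{equation}

\subsection{The flux residual}

The self-sampled excess loss is a dual norm of the stationary equation:
$\mathcal E(V_q;q)^{1/2}$ is the supremum of
$\int J_q\cdot\nabla\phi\,/\,\|\nabla\phi\|_{L^2(q)}$. We replace $L^2(q)$ by
$L^1(q)$ and define the \emph{flux residual}
\begin{equation}
 \eta(q)=\sup_{\phi\in H^1,\ \nabla\phi\not\equiv0}
 \frac{\int J_q\cdot\nabla\phi}{\int q\,|\nabla\phi|}.
 \label{eq:eta}
\end{equation}
When $\phi$ approximates the indicator of a region, the quotient becomes the
mean normal velocity across its boundary, with $q$ conditioned on that
boundary. The small probability of a barrier thus cancels between numerator and
denominator.

\subsection{The level diameter}

Let $\mu\ge0$ be a bounded weight that is not identically zero. We call
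$h\in\mathcal H$ \emph{$\mu$-admissible} if its mean slope is at most one on
every union of level sets:
\begin{equation}
 \int_{\{h\in A\}}\mu\,|\nabla h|\le\int_{\{h\in A\}}\mu
 \qquad\text{for every Borel set }A\subset\R.
 \label{eq:admissible}
\end{equation}
The \emph{level diameter} $\Gamma(\mu)$ is the supremum of the oscillation of
$h$ on $\{\mu>0\}$ over all admissible $h$. Linear functions show that
$\Gamma(q)\ge R$ for every density $q$. The drift does not enter this
definition.

\section{Self-Bootstrapping with Flux Tests}
\label{sec:method}

The algorithm keeps a convex set of candidate densities. In each round, two
candidates determine a region on which they predict different fluxes. The drift
is evaluated at model samples from this region, and candidates with an
unbalanced flux are discarded. Comparing densities on level sets of their ratio
is an idea from minimum-distance estimation \citep{Yatracos85}. The outer loop
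is a variant of the center-of-gravity method \citep{Levin65}.

\subsection{Model class}

\begin{assumption}
\label{ass:class}
The domain $\Omega$ is convex, $\|F\|_\infty\le L$, and $D\le LR$. The model
class $\mathcal Q$ is a compact convex set of densities of affine dimension
$m\ge1$. Every $q\in\mathcal Q$ satisfies $\|\nabla V_q\|_\infty\le L$ and
$\Gamma(q)\le\Gamma_*$.
\end{assumption}

The basic example is the set of mixtures of a finite dictionary. Given a
tolerance $\varepsilon\in(0,1/3]$ and a failure probability $\xi\in(0,1)$, set
$M=m+1$ and
\begin{equation}
 \delta=\frac{\varepsilon D}{80M^2\Gamma_*},\qquad
 T=\Bigl\lceil3m\Bigl(\frac{2LR}{D}+\log\frac{2L}{\delta}\Bigr)\Bigr\rceil,
 \qquad
 N=\Bigl\lceil\frac{32L^2}{\delta^2}\log\frac{5T}{\xi}\Bigr\rceil .
 \label{eq:parameters}
\end{equation}
A \emph{center} of a convex body $K\subset\mathcal Q$ is an element $w\in K$
such that $q\le Mw$ for all $q\in K$. The centroid is a center: by Minkowski's
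theorem on centroids, $w-(q-w)/m$ belongs to $K$, so it is nonnegative.

\subsection{Enhanced sampling and training procedure}

Suppose that $f=z/w$ has oscillation $\varepsilon$ for some $z\in K$. Then there
is an interval $I$ such that
\begin{equation}
 \int_{\{f\in I\}}w\,|\nabla f|>\frac{\varepsilon}{2\Gamma_*}\int_{\{f\in I\}}w .
 \label{eq:slab}
\end{equation}
Otherwise the reverse inequality would extend from intervals to Borel sets, and
$2\Gamma_*f/\varepsilon$ would be $w$-admissible with oscillation $2\Gamma_*$.
We draw $X_1,\dots,X_N$ independently from
$\pi\propto w|\nabla f|\one_I(f)$, or from any law within total variation
distance $\delta/(8L)$ of $\pi$. These points define two \emph{flux tests},
\begin{equation}
 a_k(q)=\frac1N\sum_{j=1}^N
 \Bigl[\Bigl(\frac f2\Bigr)^{k}\frac{J_q}{w}\cdot\frac{\nabla f}{|\nabla f|}\Bigr](X_j),
 \qquad k=0,1.
 \label{eq:tests}
\end{equation}
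Both are linear in $q$, and neither uses a derivative of $F$ or a second
derivative of $q$. The choice of $w$, $z$, and $I$ and the sampling from $\pi$
require no drift evaluations.

\begin{algorithm}[h]
\caption{Self-bootstrapping with flux tests}
\label{alg:flux}
\begin{algorithmic}[1]
\Require drift $F$, diffusion $D$, class $\mathcal Q$, parameters \eqref{eq:parameters}
\State $K\gets\mathcal Q$
\For{at most $T$ rounds}
 \State choose a center $w$ of $K$
 \If{$\osc(q/w)\le\varepsilon$ for all $q\in K$} \Return $w$ \EndIf
 \State choose $z\in K$ with $\osc(z/w)=\varepsilon$, and an interval $I$ satisfying \eqref{eq:slab}
 \State draw $X_1,\dots,X_N$ from $\pi$ and evaluate $F$ at these points
 \State $K\gets\{q\in K:\ |a_0(q)|\le3M\delta,\ |a_1(q)|\le3M\delta\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Diffusion continuation for linear potential models}
\label{sec:continuation}

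It is often more economical to expand the potential than the density. We treat
this case by diffusion continuation, as used in \citep{EPRNF}. Let $p_\beta$ be
the stationary density for the drift $\beta F$ and unit diffusion. Then $p_0$ is
uniform and $p_{1/D}=p$. Let $\mathcal V$ be a space of Lipschitz functions of
dimension $m+1\ge2$ that contains the constants, and fix a small $r>0$.

Start from $\beta=0$ and $\psi=0$. At each stage, increase $\beta$ by
$r/(4L\Gamma_*)$, stopping at $1/D$. With $q\propto e^{-\psi}$, form the convex
class
\begin{equation}
 \mathcal Q_\psi=\Bigl\{q\,(1-g):\ g\in\mathcal V,\ \int qg=0,\ \osc g\le r\Bigr\}.
 \label{eq:local-class}
\end{equation}
Run Algorithm~\ref{alg:flux} on $\mathcal Q_\psi$ with drift $\beta F$, unit
diffusion, and tolerance $r/16$. If it returns $q(1-g)$, replace $\psi$ by
$\psi+g$.

\section{Theoretical Analysis}
\label{sec:theory}

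None of the results below assumes a small current, a spectral gap, or an
accurate initial guess.

\subsection{The flux residual controls the landscape error}

\begin{theorem}
\label{thm:residual}
For every density $q$, the error $h=V_q-U$ satisfies
\begin{equation}
 \frac{\osc h}{\Gamma(q)}\;\le\;\eta(q)\;\le\;
 \|\nabla h\|_\infty+\frac{\|F+\nabla V_q\|_\infty}{D}\,\osc h .
 \label{eq:two-sided}
\end{equation}
\end{theorem}

The first inequality is an a posteriori bound, since its constant depends only
on the model. By \eqref{eq:update} we have
$\eta(q)\le\|\nabla(\mathcal S(V_q)-V_q)\|_\infty$, and therefore
\[
 \|V_q-U\|_\infty\le\Gamma(q)\,\|\nabla(\mathcal S(V_q)-V_q)\|_\infty .
\]
This is a global, quantitative form of the uniqueness of the self-bootstrap
fixed point proved in \citep{EPRNF}. The proof of Theorem~\ref{thm:residual}
rests on the identity
\begin{equation}
 \int_{\{h\in A\}}J_q\cdot\nabla h=\int_{\{h\in A\}}q\,|\nabla h|^2
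 \qquad\text{for every Borel set }A\subset\R.
 \label{eq:level-identity}
\end{equation}
The case $A=\R$ underlies the Fisher information estimate of \citep{BKS14} and
is a companion of the EPR principle.

\subsection{The level diameter has no Arrhenius factor}

\begin{theorem}
\label{thm:diameter}
Let $q$ be a density.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $q=\mu_1+\dots+\mu_M$ with nonzero weights $\mu_i\ge0$, then
$\Gamma(q)\le\Gamma(\mu_1)+\dots+\Gamma(\mu_M)$.
\item If $Q\subset\Omega$ is open and convex and $V$ is bounded and convex on
$Q$, then
\[
 \Gamma\bigl(e^{-V/D}\one_Q\bigr)\le7\diam(Q)\log\bigl(2+d+2\osc V/D\bigr).
\]
\item If $q$ is stationary for a drift bounded by $L$, then
$\Gamma(q)\le C_\Omega(1+L/D)^{d-1}$.
\item If $q\propto e^{-V/D}$ for a fixed smooth Morse function $V$, and $\Omega$
is a regular sublevel set of $V$, then $\Gamma(q)\le C_V\log(1/D)$ for
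$D\le1/2$.
\end{enumerate}
\end{theorem}

Part (a) is the essential step. On each level of an admissible function, at
least one component sees a mean slope of at most one. We charge that level to
this component, however small its mass there may be. Part (b) combines the
level-set method of Maz'ya and Talenti \citep{Mazya69,Talenti76} with an
isoperimetric inequality of Brunn--Minkowski type, as in \citep{Bobkov99}.

\begin{corollary}
\label{cor:stability}
Let $F,F'$ be bounded drifts, with stationary densities $p,p'$ and landscapes
$U,U'$ at the same diffusion $D$. Then
\begin{equation}
 \osc(U-U')\le\min\{\Gamma(p),\Gamma(p')\}\,\|F-F'\|_\infty .
 \label{eq:stability}
\end{equation}
The constant is always at most $C_\Omega(1+\|F\|_\infty/D)^{d-1}$. If $\Omega$
is convex and $p=\sum_{i=1}^Me^{-V_i/D}$, with $V_i$ convex and
$\osc V_i\le B$, then
\begin{equation}
 \|U-U'\|_\infty\le7MR\,\log\bigl(2+d+2B/D\bigr)\,\|F-F'\|_\infty .
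 \label{eq:mixture-stability}
\end{equation}
\end{corollary}

In \eqref{eq:mixture-stability}, the perturbation need not be small and $p'$
need not be a mixture. The bound also does not depend on the size of either
drift. The general bound of order $D^{-(d-1)}$ is the continuum counterpart of
O'Cinneide's theorem \citep{OCinneide93}, with cells of side
$D/\|F\|_\infty$ as states. Estimate \eqref{eq:mixture-stability} replaces the
number of cells by the number of components.

\subsection{Global convergence with finitely many samples}

\begin{theorem}
\label{thm:learning}
Under Assumption~\ref{ass:class}, suppose that some $q_*\in\mathcal Q$ satisfies
$\eta(q_*)\le\delta$. With probability at least $1-\xi$,
Algorithm~\ref{alg:flux} returns a density $w$ with
\[
 \osc(V_w-U)\le2\varepsilon D .
\]
The number of drift evaluations is at most
\[
 NT=\widetilde O\Bigl(\frac{m^5}{\varepsilon^2}
 \Bigl(\frac{L\Gamma_*}{D}\Bigr)^2\frac{LR}{D}\Bigr),
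\]
where $\widetilde O$ omits logarithms of $m$, $L\Gamma_*/D$, $1/\varepsilon$,
and $1/\xi$.
\end{theorem}

The hypothesis on $q_*$ holds if $q_*$ is stationary for some drift within
$\delta$ of $F$. By \eqref{eq:two-sided}, it also holds if
$\|\nabla(V_{q_*}-U)\|_\infty\le\delta/(1+2LR/D)$. No model for the current is
needed. For mixtures of any $M$ log-concave densities with $L$-Lipschitz
landscapes, Theorem~\ref{thm:diameter} gives
$NT=\widetilde O(M^7(LR/D)^3\varepsilon^{-2})$. The explicit dependence on $d$
is then only polylogarithmic.

\begin{corollary}
\label{cor:continuation}
Let $\Omega$ be convex and $\|F\|_\infty\le L$. Suppose that
$\|\nabla g\|_\infty\le\Lambda\osc g$ for all $g\in\mathcal V$, and that
$\Gamma(p_\beta)\le\Gamma_*$ for $0\le\beta\le1/D$. Put
\[
 H=(1+\Lambda\Gamma_*)(1+L\Gamma_*/D),\qquad
 \kappa=10^{-5}(m+1)^{-2}H^{-2},
\]
and let $0<r\le\kappa$. Assume that for each such $\beta$ there is
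$\psi_\beta\in\mathcal V$ with
$\|\nabla(\psi_\beta+\log p_\beta)\|_\infty\le\kappa r/\Gamma_*$. Then, with
probability at least $1-\xi$, the procedure of Section~\ref{sec:continuation}
returns $\psi$ with $\osc(D\psi-U)\le rD$. Its number of drift evaluations is
polynomial in $m$, $H$, $1/r$, and $\log(1/\xi)$.
\end{corollary}

\section{Model Problems}
\label{sec:models}

Three analytic examples show why the loss has to be changed, when the whole
computation is efficient, and how large the stability constant can be.

\subsection{Multistable systems under the EPR and HJB losses}

A \emph{trapping region} is a smooth domain $G$ with
$\overline G\subset\Omega$ and $F\cdot n<0$ on $\partial G$, where $n$ is the
outward normal.

\begin{proposition}
\label{prop:blind}
Let $\Omega$ be of class $C^{2,\alpha}$, let
$F\in C^{1,\alpha}(\overline\Omega)$, and let $G$ be a trapping region. There is
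$c>0$ such that, for all small $D$, some density
$q\in C^{2,\alpha}(\overline\Omega)$ satisfies $J_q\cdot n=0$ on
$\partial\Omega$ and
\[
 \int_Gq\ge1-e^{-c/D},\qquad
 \|\mathcal N(V_q)\|_\infty+\mathcal E(V_q;q)+\mathcal E(V_q;p)\le e^{-c/D}.
\]
\end{proposition}

If there are two disjoint trapping regions, one of them has stationary
probability at most $1/2$. The corresponding $q$ misplaces at least
$1/2-e^{-c/D}$ of the mass. Yet it minimizes its own Enhanced EPR objective up
to an exponentially small error, for every collocation distribution. The
insensitivity of score-based losses to mixture weights is well known
\citep{Wenliang20,Koehler23}. Proposition~\ref{prop:blind} shows that enforcing
the HJB equation on the barriers does not remove it. By
Theorem~\ref{thm:residual}, the flux residual does detect such errors.

\subsection{High-dimensional mixtures with arbitrary currents}

Let $\Omega$ be a cube or a ball. Let $q_1,\dots,q_M$, with $M\ge2$, be given
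densities whose landscapes are convex and $L$-Lipschitz. For a dyadic number
$u_{\min}=2^{-j}<1/M$, consider
\begin{equation}
 \mathcal Q=\Bigl\{\sum_iu_iq_i:\ \sum_iu_i=1,\ u_i\ge u_{\min}\Bigr\},
 \qquad
 \int\min(q_i,q_k)\le\frac{u_{\min}}{6M^2}\quad(i\ne k).
 \label{eq:separated}
\end{equation}
The second condition says that the components are distinct basins. In a
metastable system the overlaps are exponentially small, so exponentially small
weights are allowed. This is a bounded-domain version of the Gaussian-mixture
benchmark of \citep{EPRNF}, with known components and an arbitrary bounded
current.

\begin{theorem}
\label{thm:time}
Assume \eqref{eq:separated}, $\|F\|_\infty\le L$, and $D\le LR$. Define $\delta$
by \eqref{eq:parameters} with $\Gamma_*=7M^3R\log(2+d+2LR/D)$, and suppose that
$\eta(q_*)\le\delta$ for some $q_*\in\mathcal Q$. Then a density $w$ with
$\osc(V_w-U)\le2\varepsilon D$ can be computed, with probability at least
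$1-\xi$, in time polynomial in $d$, $M$, $LR/D$, $1/\varepsilon$, and
$\log(1/\xi)$. Time counts arithmetic operations and evaluations of $F$, $q_i$,
and $\nabla q_i$.
\end{theorem}

\subsection{A winding channel}

\begin{proposition}
\label{prop:sharp}
Let $\Omega=(0,1)^d$ with $d\ge2$. For all small $D$ there are smooth drifts
$F\ne F'$, both bounded by $2$, such that
\[
 \osc(U-U')\ge c_d\bigl(D\log(1/D)\bigr)^{-(d-1)}\|F-F'\|_\infty .
\]
\end{proposition}

The exponent $d-1$ in Corollary~\ref{cor:stability} is therefore optimal, and a
bound such as \eqref{eq:mixture-stability} requires some geometric hypothesis.
In this example the sensitivity comes from the length of a valley.

\section{Discussion}

Metastability makes simulation exponentially slow and makes the EPR and HJB
losses exponentially insensitive. It does not make the landscape exponentially
sensitive to the drift. Apart from its use in learning,
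Corollary~\ref{cor:stability} bounds the effect of uncertain kinetic parameters
or of an approximate reduced force on the computed landscape.

The analysis supports three features of EPR-NF: self-generated samples, extra
sampling in low-probability regions, and diffusion continuation. It also
identifies what the extra samples should measure, namely the net flux across a
separating surface. Proposition~\ref{prop:blind} concerns small noise and loss
values, so it does not conflict with the accurate reconstructions reported in
\citep{EPRNF}.

The learning results have limitations. They assume an inverse-polynomial
approximation error, and Corollary~\ref{cor:continuation} assumes it along the
whole continuation path. Theorem~\ref{thm:learning} and
Corollary~\ref{cor:continuation} count drift evaluations only. Their remaining
steps are optimization and sampling problems for explicit model densities,
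which we have shown to be efficient only in the setting of
Theorem~\ref{thm:time}. We make no claim about gradient training of a nonlinear
normalizing flow, and we have not optimized the polynomial exponents.

\section{Conclusion}

We proved that a non-equilibrium landscape is a Lipschitz function of the
drift, with a geometric constant that is subadditive under mixtures and
independent of the current. The same constant converts a flux residual into a
uniform error bound. For an adequate model class, basin populations and barrier
heights can therefore be learned from polynomially many drift evaluations,
without simulating a transition.

\appendix

\section{Theoretical Derivations and Proofs}
\label{app:proofs}

\subsection{Proofs for the Flux Residual}

If $h\in\mathcal H$ and $\Phi$ is a primitive of a locally bounded Borel
function $\varphi$, the Sobolev chain rule gives $\Phi(h)\in\mathcal H$ and
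$\nabla\Phi(h)=\varphi(h)\nabla h$. We write $\Phi_A$ for a primitive of
$\one_A$. For $\sigma>0$, the Cauchy--Schwarz inequality shows that
\begin{equation}
 \int_{\{h\in A\}}q|\nabla h|^2\le\sigma\int_{\{h\in A\}}q|\nabla h|
 \ \text{ for all }A
 \quad\Longrightarrow\quad h/\sigma\text{ is $q$-admissible}.
 \label{eq:cs}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:residual}]
Since $q=pe^{-h/D}$, we have $J_q=e^{-h/D}J_p+q\nabla h$. The field
$\one_A(h)e^{-h/D}\nabla h$ is the gradient of an $H^1$ function, so it is
orthogonal to $J_p$ by \eqref{eq:stationary}. This proves
\eqref{eq:level-identity}. Taking $\phi=\Phi_A(h)$ in \eqref{eq:eta} gives
\[
 \int_{\{h\in A\}}q|\nabla h|^2\le\eta(q)\int_{\{h\in A\}}q|\nabla h| .
\]
If $\eta(q)=0$, then $h$ is constant. If $0<\eta(q)<\infty$, then \eqref{eq:cs}
gives $\osc h\le\Gamma(q)\eta(q)$.

For the second inequality, put $\theta=e^{(h-\sup h)/D}$. Then $0<\theta\le1$
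and $1-\theta\le\osc h/D$. The field $q\theta(F+\nabla U)$ is a constant
multiple of $J_p$, so it may be subtracted from $J_q$ in \eqref{eq:eta}. The
difference is $q[(1-\theta)(F+\nabla V_q)+\theta\nabla h]$, which yields the
bound.
\end{proof}

\subsection{Proofs for the Level Diameter}
\label{app:diameter}

Two rules follow directly from \eqref{eq:admissible}. If
$c\mu\le\mu'\le Cc\mu$ for some $c>0$, then $\Gamma(\mu')\le C\,\Gamma(\mu)$. If
$\mu'$ is the image of $\mu$ under a bi-Lipschitz map $\Psi$, then
$\Gamma(\mu')\le\operatorname{Lip}(\Psi)\,\Gamma(\mu)$, where $\Gamma(\mu)$ is
computed on the domain of $\Psi$. We call these the comparison rules.

\begin{proof}[Proof of Theorem~\ref{thm:diameter}(a)]
Let $h$ be $q$-admissible, and put $I=[\inf h,\sup h]$. Let $\nu_i$ and $P_i$ be
the images under $h$ of $\mu_i\,\mathrm dx$ and $\mu_i|\nabla h|\,\mathrm dx$,
and let $\nu=\sum_i\nu_i$. Admissibility means that $\sum_iP_i\le\nu$.

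Every Borel set $E\subset I$ with $\nu(E)=0$ has Lebesgue measure $|E|=0$.
Indeed, $\Phi_E(h)$ then has zero gradient almost everywhere. It is constant
because $\Omega$ is connected, and its oscillation equals $|E|$.

Write $n_i=\mathrm d\nu_i/\mathrm d\nu$ and $\rho_i=\mathrm dP_i/\mathrm d\nu$.
Since $\sum_i\rho_i\le1=\sum_in_i$, the sets
\[
 A_i=\{s\in I:\ n_i(s)>0,\ \rho_i(s)\le n_i(s)\}
\]
cover $I$ up to a $\nu$-null set. Hence $\osc h\le\sum_i|A_i|$.

The function $h_i=\Phi_{A_i}(h)$ is $\mu_i$-admissible, because for every Borel
set $E$,
\[
 \int_{\{h_i\in E\}}\mu_i|\nabla h_i|
 =P_i\bigl(A_i\cap\Phi_{A_i}^{-1}E\bigr)
 \le\nu_i\bigl(\Phi_{A_i}^{-1}E\bigr)=\int_{\{h_i\in E\}}\mu_i .
\]
Let $I_i$ be the smallest closed interval carrying $\nu_i$. Since $n_i>0$ on
$A_i$, the set $A_i\setminus I_i$ is $\nu$-null and hence Lebesgue null. The
oscillation of $h_i$ on $\{\mu_i>0\}$ is therefore $|A_i\cap I_i|=|A_i|$. Thus
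$|A_i|\le\Gamma(\mu_i)$, and summing over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diameter}(b)]
Put $\psi=(V-\inf V)/D$, $b=\sup\psi$, $j=\lceil2(1+b)^2\rceil$, and $k=d+j$.
Let $\mu$ be the probability measure on $Q$ with density proportional to
$(1-\psi/j)^j$. Since $e^{-1/2}e^{-\psi}\le(1-\psi/j)^j\le e^{-\psi}$, we have
$\Gamma(e^{-V/D}\one_Q)\le e^{1/2}\Gamma(\mu)$.

The measure $\mu$ is a marginal of the uniform measure on the convex set
$\{(x,y)\in Q\times\R^j:|y|<1-\psi(x)/j\}$. For a nonempty open set
$E\subset Q$, the Brunn--Minkowski inequality in $\R^k$ gives
\[
 \mu\bigl((1-t)E+tQ\bigr)^{1/k}\ge(1-t)\mu(E)^{1/k}+t .
\]
The set on the left lies within distance $t\diam Q$ of $E$. Letting $t\to0$, we
see that the outer Minkowski content of $E$ with respect to $\mu$ is at least
$\mathcal I(\mu(E))$, where
\[
 \mathcal I(u)=\frac{k\,(u^{1-1/k}-u)}{\diam Q}.
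\]
The coarea inequality \citep[Lemma~3.1]{BH97} now gives
$\int|\nabla g|\,\mathrm d\mu\ge\int_\R\mathcal I(\mu\{g<s\})\,\mathrm ds$ for
$g\in C^1(\overline Q)$. Approximation and Fatou's lemma extend this to
$g\in H^1(Q)$.

Let $h$ be $\mu$-admissible, and set $G(s)=\mu\{h<s\}$. Applying the last
inequality to the truncation of $h$ to $[s_1,s_2]$ gives
\[
 \int_{s_1}^{s_2}\mathcal I(G(s))\,\mathrm ds
 \le\int_{\{s_1\le h<s_2\}}|\nabla h|\,\mathrm d\mu\le G(s_2)-G(s_1).
\]
Thus $G'\ge\mathcal I(G)$ almost everywhere. The function
$\Theta(u)=-\diam(Q)\log(1-u^{1/k})$ satisfies $\Theta(0)=0$ and
$\Theta'=1/\mathcal I$. Hence the nondecreasing function $\Theta\circ G$ has
derivative at least one almost everywhere between $\inf h$ and a median of $h$.
This interval therefore has length at most
$\Theta(1/2)\le\diam(Q)\log(2k)$. The same argument applies to $-h$, so
$\Gamma(\mu)\le2\diam(Q)\log(2k)$. Finally, $2k\le(2+d+2b)^2$ and
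$4e^{1/2}<7$.
\end{proof}

\paragraph{The Harnack inequality}
Let $u\ge0$ be a weak solution of $\nabla\cdot(a\nabla u+bu)+cu=0$ in a ball
$B_{4\rho}$, with $a$ bounded and uniformly elliptic. Then
$\sup_{B_\rho}u\le C\inf_{B_\rho}u$, where $C$ depends only on $d$, the bounds
on $a$, and upper bounds for $\rho\|b\|_\infty$ and $\rho^2\|c\|_\infty$
\citep[Theorem~8.20]{GT}. For the no-flux problem this applies up to
$\partial\Omega$, because bi-Lipschitz flattening followed by even reflection
produces an equation of the same form.

\begin{proof}[Proof of Theorem~\ref{thm:diameter}(c) and (d)]
For (c), cover $\Omega$ by finitely many bi-Lipschitz images of cubes, each of
which lies well inside an interior chart or a reflected boundary chart. Divide
each cube into $j^d$ equal cells, with $j=\lceil C_\Omega(1+L/D)\rceil$. By the
Harnack inequality, $q$ varies by at most a factor $C_\Omega$ on the image $O$
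of each cell. The comparison rules and (b) with $V=0$ give
$\Gamma(q\one_O)\le C_\Omega/j$. The sum $\sum_Oq\one_O$ lies between $q$ and
$C_\Omega q$. Dividing each term by the number of cells that cover a point
therefore decomposes $q$ into weights comparable to the $q\one_O$. Part (a)
yields $\Gamma(q)\le C_\Omega j^{d-1}$.

For (d), each regular point of $\overline\Omega$ has a smooth chart in which $V$
is affine and $\Omega$ is a box. By (b) and the comparison rules, each such
chart contributes $O(\log(1/D))$. Near a critical point, use Morse coordinates,
in which $V$ is a constant plus a quadratic form on $\{|x|<2\}$. Cover
$\{1/2\le|x|\le1\}$ by finitely many charts of the preceding type, contained in
$\{1/4<|x|<2\}$. By homogeneity, their dilates by $2^{-i}$ also make $V$ affine,
and they contribute $O(2^{-i}\log(1/D))$. Stop when $4^{-i}\le D$. On the
remaining ball, $q$ varies by a bounded factor, so this ball contributes
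$O(1)$. The cover has bounded overlap, and (a) applies as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stability}]
With respect to the drift $F$, the current of $p'$ is its stationary current
plus $p'(F-F')$. Hence $\eta(p')\le\|F-F'\|_\infty$. Theorem~\ref{thm:residual}
and symmetry give \eqref{eq:stability}. The remaining statements follow from
Theorem~\ref{thm:diameter}(a)--(c).
\end{proof}

\subsection{Proofs for the Learning Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
\emph{Accuracy of the tests.}
Condition on the previous rounds, and suppose that $q_*\in K$. Then
$q_*\le Mw$. Since $\int wf=1$, we also have $1/2\le f\le3/2$. The field
$(f/2)^k\one_I(f)\nabla f$ is a gradient, so \eqref{eq:eta} gives
\[
 |\E_\pi a_k(q_*)|\le\delta\,
 \frac{\int_{\{f\in I\}}q_*|\nabla f|}{\int_{\{f\in I\}}w|\nabla f|}\le M\delta .
\]
The Cauchy--Schwarz inequality and \eqref{eq:slab} give
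$\E_\pi[D|\nabla f|]\ge\varepsilon D/(2\Gamma_*)=40M^2\delta$.

The summands of $a_k(q_*)$ are bounded by $2LM$, and
$D|\nabla f|=f|\nabla V_z-\nabla V_w|\le3L$. Approximate sampling changes their
means by at most $M\delta/2$ and $\delta$, respectively. By Hoeffding's
inequality, outside an event of probability at most
$5e^{-N\delta^2/(32L^2)}\le\xi/T$,
\begin{equation}
 |a_0(q_*)|\le2M\delta,\qquad|a_1(q_*)|\le2M\delta,\qquad
 \frac DN\sum_j|\nabla f(X_j)|\ge(40M^2-2)\delta .
 \label{eq:good}
\end{equation}
In particular, $q_*$ survives the round. By induction and a union bound,
\eqref{eq:good} holds in every round with probability at least $1-\xi$. We work
on this event.

\emph{A set of positive volume survives.}
The ratio of two members of $\mathcal Q$ is at most $e^{2LR/D}$, so
$|a_k|\le2Le^{2LR/D}$ on $\mathcal Q$. Let $t=\delta e^{-2LR/D}/(2L)$. On
$(1-t)q_*+t\mathcal Q$ we have $|a_k|\le2M\delta+\delta\le3M\delta$. Thus
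$\vol K\ge t^m\vol\mathcal Q$ at all times.

\emph{Every cut removes a third of the volume.}
The identity $J_z=fJ_w-Dw\nabla f$ gives
\[
 2a_1(w)-a_0(z)=\frac DN\sum_j|\nabla f(X_j)|\ge(40M^2-2)\delta .
\]
Hence $|a_k(y)|\ge13M^2\delta$ for some $k$ and some $y\in\{w,z\}$. Let $K'$ be
the updated set, and put $K''=(1-s)K'+sy$ with $s=1/(2m)$. Then $K''\subset K$,
and on $K''$ we have $|a_k|\ge13sM^2\delta-3M\delta>3M\delta$. So $K''$ is
disjoint from $K'$. Since $\vol K''=(1-s)^m\vol K'\ge\frac12\vol K'$, it follows
that $\vol K'\le\frac23\vol K$.

\emph{Termination.}
Since $(2/3)^T<t^m$, the algorithm stops within $T$ rounds. At that point
$\osc(q_*/w)\le\varepsilon$, so
$\osc\log(q_*/w)\le\varepsilon/(1-\varepsilon)\le3\varepsilon/2$.
Theorem~\ref{thm:residual} gives
$\osc\log(q_*/p)\le\Gamma_*\delta/D\le\varepsilon/2$. Adding these bounds proves
the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:continuation}]
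Put $u_\beta=-\log p_\beta$. By \eqref{eq:stability},
$\osc(u_\beta-u_{\beta'})\le L\Gamma_*|\beta-\beta'|$, and in particular
$\osc u_\beta\le L\Gamma_*/D$. We show by induction that
$\osc(\psi-u_\beta)\le r/4$ after each stage. This holds at $\beta=0$.

After $\beta$ is increased, $\osc(\psi-u_\beta)\le r/2$. Since $R\le\Gamma_*$,
the function $g_*=\psi_\beta-\psi$ has oscillation at most $r$. After centering,
it defines a member of $\mathcal Q_\psi$. For every $g$ in
\eqref{eq:local-class} we have $|g|\le r$, and the remainder
$e(g)=-\log(1-g)-g$ satisfies
\[
 0\le e(g)\le r^2,\qquad|\nabla e(g)|\le2\Lambda r^2 .
\]
Thus $\osc\log(\tilde q/p_\beta)\le2r$ for every
$\tilde q\in\mathcal Q_\psi$, which gives $\Gamma(\tilde q)\le2\Gamma_*$. Also,
$|\nabla\log\tilde q|\le\Lambda(L\Gamma_*/D+3r)$. This quantity and
$\|\beta F\|_\infty$ are both at most $H/\Gamma_*$, and
$RH/\Gamma_*\ge\Lambda R\ge1$. Assumption~\ref{ass:class} therefore holds with
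$(1,H/\Gamma_*,2\Gamma_*)$ in place of $(D,L,\Gamma_*)$, and we run
Algorithm~\ref{alg:flux} with these values.

Up to a constant, the landscape of $q(1-g_*)$ is $\psi_\beta+e(g_*)$. By
\eqref{eq:two-sided},
\[
 \eta\bigl(q(1-g_*)\bigr)
 \le(1+2H)\Bigl(\frac{\kappa r}{\Gamma_*}+2\Lambda r^2\Bigr)
 \le\frac{9H^2\kappa r}{\Gamma_*}
 \le\frac{r/16}{80(m+1)^2\cdot2\Gamma_*}.
\]
Theorem~\ref{thm:learning} applies, and its output satisfies
$\osc(\psi+g-u_\beta)\le r/8+r^2\le r/4$. There are
$\lceil4L\Gamma_*/(rD)\rceil$ stages, and we divide the failure probability
equally among them.
\end{proof}

\subsection{Proofs for the Model Problems}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Choose a smooth defining function $\Psi$ on $\overline G$, negative in $G$ and
zero on $\partial G$. Choose a small $b>0$ such that $F\cdot\nabla\Psi<0$ on
$\{-3b\le\Psi\le0\}$. On $G'=\{\Psi<-b\}$, define
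$\zeta=1-e^{\theta(\Psi+b)/D}$. Then
\[
 D\Delta\zeta+F\cdot\nabla\zeta
 =-\frac\theta De^{\theta(\Psi+b)/D}
 \bigl(F\cdot\nabla\Psi+\theta|\nabla\Psi|^2+D\Delta\Psi\bigr).
\]
For a small fixed $\theta>0$ and all small $D$, this expression is nonnegative
where $\Psi\ge-3b$. Elsewhere it is at least $-CD^{-1}e^{-2\theta b/D}$, while
$\zeta\ge1/2$. Hence $D\Delta\zeta+F\cdot\nabla\zeta\ge-\tau^2\zeta$ on $G'$,
where $\tau=e^{-\theta b/(2D)}$.

Take $\chi\in C_c^\infty(G)$ with $0\le\chi\le1$ and $\chi=1$ on $G'$. The
Krein--Rutman theorem and Schauder theory provide a principal eigenvalue
$\lambda$ and a positive normalized $q\in C^{2,\alpha}(\overline\Omega)$ such
that
\begin{equation}
 \nabla\cdot J_q=(\tau\chi-\lambda)q\ \text{ in }\Omega,
 \qquad J_q\cdot n=0\ \text{ on }\partial\Omega .
 \label{eq:eigen}
\end{equation}
Integration gives $\lambda=\tau\int\chi q\in[0,\tau]$. By \eqref{eq:hjb},
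$\|\mathcal N(V_q)\|_\infty\le D\tau$. Next, multiply \eqref{eq:eigen} by
$\zeta$ and integrate over $G'$. Since $\zeta=0$ and $\partial_n\zeta\le0$ on
$\partial G'$,
\[
 (\tau-\lambda)\int_{G'}q\zeta
 =-\int_{G'}q\,(D\Delta\zeta+F\cdot\nabla\zeta)+D\int_{\partial G'}q\,\partial_n\zeta
 \le\tau^2\int_{G'}q\zeta .
\]
Therefore $\int_Gq\ge\lambda/\tau\ge1-\tau$.

Let $h=V_q-U$. Testing with $De^{h/D}=Dp/q$ and using \eqref{eq:stationary}
gives
\[
 \mathcal E(V_q;p)=\int p|\nabla h|^2=\int J_q\cdot\nabla(De^{h/D})
 =\int p\,\mathcal N(V_q)\le D\tau .
\]
For $g=V_q-\mathcal S(V_q)$, equations \eqref{eq:update} and \eqref{eq:eigen}
give
\[
 \mathcal E(V_q;q)=\int q|\nabla g|^2=\int J_q\cdot\nabla g\le\tau\osc g .
\]
Since $\tau\le D$, the Harnack argument for Theorem~\ref{thm:diameter}(c)
applies to \eqref{eq:eigen}. It gives $\Gamma(q)\le CD^{1-d}$, and chaining
$O(1/D)$ cells gives $\osc V_q\le C$. Now test \eqref{eq:update} with
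$\Phi_A(\mathcal S(V_q))$ and apply \eqref{eq:cs}. This yields
$\osc\mathcal S(V_q)\le\Gamma(q)\|F\|_\infty$. Hence
$\mathcal E(V_q;q)\le C\tau D^{1-d}$, and any $c\in(0,\theta b/2)$ has the
required properties.
\end{proof}

\paragraph{Two facts about log-concave measures}
Let $\mu$ be a log-concave probability measure on a convex set of diameter $R$.
If a Lipschitz function $g\ge0$ vanishes on a set of measure at least $1/2$,
then $\int g\,\mathrm d\mu\le R\int|\nabla g|\,\mathrm d\mu$. This is the
functional form of the isoperimetric inequality in \citep{LS93}. Second,
consider a log-concave function on a cube or a ball whose logarithm is
$(L/D)$-Lipschitz. It can be sampled to total variation error $\sigma$, and
integrated to relative error $\sigma$, in time polynomial in $d$, $LR/D$,
$1/\sigma$, and the logarithm of the inverse failure probability \citep{LV06}.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
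We implement Algorithm~\ref{alg:flux} in weight coordinates, where $K$ is a
polytope of dimension $m=M-1$.

\emph{Center and stopping rule.}
Let $u^{(i)}$ maximize $u_i$ over $K$, and put $c=M^{-1}\sum_iu^{(i)}$. Then
$u_i\le Mc_i$ on $K$, so $w=\sum_ic_iq_i$ is a center. Stop if
$u_i/c_i-u_k/c_k\le\varepsilon$ on $K$ for all $i,k$. This condition implies the
original stopping rule. If it fails, convexity gives $u\in K$ whose ratios
$\rho_i=u_i/c_i$ have range exactly $\varepsilon$. Let $z=\sum_iu_iq_i$. Then
$f=\sum_i\rho_i\phi_i$, where $\phi_i=c_iq_i/w$, and $|f-1|\le\varepsilon$.

These steps are linear programs. We round the coefficients $a_k(q_i)$ to
precision $\delta/10$, so that they have polynomially many bits. The
inequalities in the proof of Theorem~\ref{thm:learning} leave room for this
error. That proof uses the choice of $z$ and $I$ only through $z\in K$,
$|f-1|\le\varepsilon$, and \eqref{eq:slab}. Moreover,
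$\Gamma(q_*)\le\Gamma_*$ by Theorem~\ref{thm:diameter}. It remains to find $I$
and to sample $\pi$.

\emph{The interval.}
Some open interval $(s,s+\varepsilon/M)$ within the range of the ratios contains
none of them. Let $I$ be its middle third. Put $S=\{i:\rho_i\le s\}$ and
$\phi_S=\sum_{i\in S}\phi_i$. Then
\begin{equation}
 s+\varepsilon/M-\varepsilon\phi_S\le f\le s+\varepsilon(1-\phi_S).
 \label{eq:gap}
\end{equation}
On $\{f\in I\}$, both $\phi_S$ and $1-\phi_S$ are therefore at least $1/(3M)$.
It follows that
\begin{equation}
 w\one_I(f)\le3Mb,\qquad b=\sum_{i\in S,\ k\notin S}\min(c_iq_i,c_kq_k).
 \label{eq:envelope}
\end{equation}
Let $g=|I|^{-1}\int_{-\infty}^f\one_I$, which takes values in $[0,1]$. By
\eqref{eq:separated},
\[
 \int q_i(1-\phi_i)\le c_i^{-1}\sum_{k\ne i}\int\min(c_iq_i,c_kq_k)\le\frac1{6M}.
\]
So $1-\phi_i\le1/(3M)$ on a set of $q_i$-probability at least $1/2$. By
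\eqref{eq:gap}, on this set $g=0$ if $i\in S$, and $g=1$ if $i\notin S$. For
$i\in S$ and $k\notin S$, the isoperimetric inequality gives
\[
 \int\min(c_iq_i,c_kq_k)\le\int c_iq_i\,g+\int c_kq_k(1-g)
 \le R\int(c_iq_i+c_kq_k)|\nabla g| .
\]
Summing over these pairs, we obtain
\begin{equation}
 \int b\le MR\int w|\nabla g|
 =\frac{3M^2R}{\varepsilon}\int_{\{f\in I\}}w|\nabla f| .
 \label{eq:cut}
\end{equation}
Since $2\Gamma_*>9M^3R$, inequalities \eqref{eq:envelope} and \eqref{eq:cut}
imply \eqref{eq:slab}.

\emph{Sampling.}
We have $w|\nabla f|\one_I(f)\le(9ML/D)\,b$. By \eqref{eq:cut}, rejection
sampling of $\pi$ from the proposal $b/\int b$ accepts with probability at least
$\varepsilon D/(27M^3LR)$. Each term of $b$ is a minimum of two log-concave
functions, so it is log-concave, and its logarithm is $(L/D)$-Lipschitz. The
proposal can therefore be sampled to any inverse-polynomial accuracy in
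polynomial time, and the same holds for $\pi$. We assign half of the failure
probability to these subroutines and half to the tests.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $j=\lfloor(C_1D\log(1/D))^{-1}\rfloor$ and $\ell=1/j$, where $C_1$ is a
large constant depending on $d$. Order the $j^d$ grid cubes of side $\ell$ so
that consecutive cubes share a face, and join their centers by a polygonal path.
Let $\mathcal T_s$ be the neighborhood of this path of radius $s\ell$ in the
maximum norm. Choose smooth functions as follows:
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item $W=0$ on $\mathcal T_{1/20}$, $W=c\ell$ outside $\mathcal T_{1/10}$, and
$|\nabla W|\le1$, where $c>0$ depends only on $d$;
\item $g$ is defined on $\mathcal T_{1/5}$, equals $i\ell$ within distance
$\ell/4$ of the $i$th center, and interpolates monotonically along each segment,
with $|\nabla g|\le3$;
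\item $\chi\in C_c^\infty(\mathcal T_{1/5})$ satisfies $0\le\chi\le1$, $\chi=1$
on $\mathcal T_{1/10}$, and $|\nabla\chi|\le C/\ell$.
\end{itemize}
Set $F=-\nabla W$ and $F'=F-t\chi\nabla g$, so that $p\propto e^{-W/D}$. By
Corollary~\ref{cor:stability}, $1/2\le p'/p\le2$ when $t>0$ is small enough.

The stationary equation for $p'$ says that $h=(U'-U)/t$ minimizes
$\int p'|\nabla\phi-\chi\nabla g|^2$ over $\phi\in H^1$. Comparison with
$\phi=\chi g$ gives
\[
 \int_{\mathcal T_{1/20}}|\nabla(h-g)|^2
 \le4\int e^{-W/D}g^2|\nabla\chi|^2\le Cj^{2d}D^{cC_1}.
\]
Consider the averages of $h-g$ over the cubes of side $\ell/10$ about the
centers. By the Poincar\'e inequality on the box joining two consecutive cubes,
consecutive averages differ by at most $C\ell^{1-d/2}j^dD^{cC_1/2}$. For $C_1$
large and $D$ small, the sum of all these differences is at most one. Hence
$\osc h\ge(j^d-1)\ell-1\ge j^{d-1}/2$. Since $\|F-F'\|_\infty\le3t$, the claim
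follows.
\end{proof}

\end{document}
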